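\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\def\bbC{\mathbb{C}}\def\bbF{\mathbb{F}}\def\bbK{\mathbb{K}}
\def\bbR{\mathbb{R}}\def\bbZ{\mathbb{Z}}
\def\scrG{\mathscr{G}}\def\scrH{\mathscr{H}}
\def\scrJ{\mathscr{J}}\def\scrT{\mathscr{T}}
\def\cM{\mathcal{M}}\def\cX{\mathcal{X}}
\def\HH{\mathrm{H}}\def\T{\mathrm{T}}\def\DD{\mathrm{D}}
\def\rJ{\rho_{\rm J}}\def\rGS{\rho_{\rm GS}}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Universal Dynamics of Jacobi-type Updating for\\
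Principal Joint SVD-type Block Diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The alternating SCF iteration for principal joint SVD-type block diagonalization of $N$ matrices can update its two $k$-column factors successively (Gauss-Seidel-type) or simultaneously (Jacobi-type). We ask what long-run behavior simultaneous updating can have. Near a KKT point with positive definite multipliers the two schemes are alike: the Gauss-Seidel convergence factor lies between the Jacobi factor and its square. Globally, Jacobi-type updating is universal. Fix any block structure, any $N\ge2$, and the real or complex field. Then every smooth map of a cube into its interior is reproduced to any prescribed accuracy, in suitable coordinates, by an iterate of the Jacobi map on a trapping region that contains no KKT point. This holds for a nonempty open set of matrices of sufficiently large dimensions. In particular, long attracting cycles and chaotic orbits occur and survive perturbations of the data and of the initial guess. Attracting two-cycles occur for an open set of data once both dimensions are at least $k+4$, and an explicit $5$-by-$5$ integer example is given.

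\bigskip\noindent
{\bf Keywords:} principal joint SVD-type block diagonalization, NPDo, alternating SCF, Jacobi-type updating, attracting cycle, universal dynamics

\smallskip\noindent
{\bf Mathematics Subject Classification} 37C05; 37N30; 65F30; 65K05; 90C26
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Principal joint SVD-type block diagonalization looks for two orthonormal matrices that collect as much as possible of the mass of several given matrices in common diagonal blocks. Let $\bbF=\bbR$ or $\bbC$, let $B_1,\dots,B_N\in\bbF^{n_1\times n_2}$ be the {\em data}, and let $\tau_k=(k_1,\dots,k_t)$ be a partition of $k\le\min\{n_1,n_2\}$. With $\St(k,n)=\{X\in\bbF^{n\times k}:X^{\HH}X=I_k\}$, the problem is
\begin{equation}\label{eq:opt}
\max_{U\in\St(k,n_1),\,V\in\St(k,n_2)}
\Big\{f(U,V):=\sum_{\ell=1}^N\sum_{i=1}^t\|U_i^{\HH}B_\ell V_i\|_{\rm F}^2\Big\},
\end{equation}
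where $U=[U_1,\dots,U_t]$ and $V=[V_1,\dots,V_t]$ are split according to $\tau_k$.

Li, Wang, and Yang \cite{lwy} solve \eqref{eq:opt} by an alternating self-consistent-field (SCF) iteration based on the NPDo framework (nonlinear polar decomposition with orthonormal polar factor dependency) of \cite{li}. A special case goes back to Congedo, Phlypo, and Pham \cite{cpp}. Write $\scrH_1$ and $\scrH_2$ for the partial gradients of $f$, and $\pol(\cdot)$ for the orthonormal polar factor. The two variants of \cite[Algorithm~3.1]{lwy} are
\begin{subequations}\label{eq:schemes}
\begin{align}
\text{Jacobi-type:}\quad&U^+=\pol(\scrH_1(U,V)),\quad V^+=\pol(\scrH_2(U,V));\label{eq:Jac}\\
\text{Gauss-Seidel-type:}\quad&U^+=\pol(\scrH_1(U,V)),\quad V^+=\pol(\scrH_2(U^+,V)).\label{eq:GS}
\end{align}
\end{subequations}
Under \eqref{eq:GS} the objective never decreases, and accumulation points that satisfy a rank condition are KKT points \cite[Theorem~4.1]{lwy}. For \eqref{eq:Jac}, one KKT accumulation point is obtained under a hypothesis on the generated sequence itself \cite[Theorem~4.3]{lwy}. Nevertheless, \eqref{eq:Jac} converged in all the experiments reported there.

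There are reasons to expect \eqref{eq:Jac} to be tame. Either half of a step, taken alone, does not decrease $f$. There is no step size to choose badly. For one matrix and $k=1$ the scheme is the power method. One may therefore suspect a hidden merit function, or at least convergence for generic data and almost every initial guess. This leads to our question:
\begin{quote}\em
Which long-run behaviors can Jacobi-type updating exhibit on open sets of data and initial guesses?
\end{quote}
The answer has three parts, each valid for both fields and every $\tau_k$.
\begin{itemize}
\item At a KKT point with positive definite multipliers, the local convergence factor $\rGS$ of \eqref{eq:GS} lies between the factor $\rJ$ of \eqref{eq:Jac} and $\rJ^2$. Both extremes occur. Thus the two schemes are linearly stable at exactly the same such points (Theorem~\ref{thm:local}).
\item If $N\ge2$ and $n_1,n_2\ge k+4$, then for a nonempty open set of data \eqref{eq:Jac} has an attracting two-cycle of non-KKT points (Theorem~\ref{thm:cycle}). So the hypothesis in \cite[Theorem~4.3]{lwy} cannot be removed, even generically.
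\item If $N\ge2$, then iterates of \eqref{eq:Jac} approximate, in suitable coordinates, any given smooth map of a cube into its interior, for a nonempty open set of data of sufficiently large dimensions (Theorem~\ref{thm:main}). This is our main result. Passing from one matrix to two turns the power method into an iteration that can imitate arbitrary dynamics.
\end{itemize}

The closest earlier examples of failure that we know of concern the symmetric higher-order power method, which need not converge when its objective is not convex \cite{kore,koma}. Sequential and parallel updates for rank-one tensor approximation were studied by Zhang and Golub \cite{zhgo}. Our local theorem is in the tradition of Stein and Rosenberg \cite{stro} and Young \cite{young}. It needs no entrywise nonnegativity, and Young's equality $\rGS=\rJ^2$ can fail here. Its proof combines Young's scaling argument with Duffin's variational principle for quadratic eigenvalue problems \cite{duffin}. Related linearizations appear in \cite{oru} for alternating least squares and, with a weighted inner product, in \cite{clx} for a Gauss-Seidel-type SCF iteration for nonlinear eigenvalue problems.

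We measure dynamical richness by rescaled iterates, an idea due to Ruelle and Takens \cite{ruta} and Turaev \cite{turaev}; see \cite{mitu} for noninvertible target maps. In those works the system may be perturbed within an infinite-dimensional space of smooth maps. Andrade, Frongillo, and Piliouras \cite{afp} proved an approximation theorem of a similar kind for continuous-time replicator dynamics with a general payoff matrix. In our setting both updates ascend one common objective, and the basic construction has only a real matrix $A$ to choose, with $(B_1,B_2)=(A,A^{\T})$.

Section~\ref{sec:prelim} describes the two schemes as maps on a compact manifold. Section~\ref{sec:local} compares them locally. Section~\ref{sec:cycle} gives the two-cycle and a device for passing from $k=1$ to any $\tau_k$. Section~\ref{sec:univ} proves universality, and section~\ref{sec:concl} discusses the scope of the results.

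{\bf Notation.}
The superscripts $\T$ and $\HH$ denote transpose and conjugate transpose, $e_i$ is a standard basis vector, and $\langle X,Y\rangle=\Re\tr(Y^{\HH}X)$. Smooth means $C^\infty$. Dimensions and derivatives, written $\DD$, are taken over $\bbR$. Powers of maps are iterates. We put $\bbK^d=[-1,1]^d$. The $C^r$ norm of a map on a cube is the largest supremum norm of its derivatives of orders $0,\dots,r$, in the operator norms induced by the maximum norm. A {\em chart} of a $d$-dimensional manifold is a diffeomorphism from $\bbR^d$ onto an open subset. The map $(z,z')\mapsto(g(z),0)$ is written $g\oplus0$. Maps {\em converge smoothly} if, on every compact set, they are eventually defined and converge uniformly with all derivatives.

\section{Alternating SCF as a Dynamical System}\label{sec:prelim}
Denote the columns of $U$ and $V$ by $u_i$ and $v_i$, and write $i\sim j$ if columns $i$ and $j$ belong to the same block of $\tau_k$. The partial gradients of $f$ have the columns
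\begin{equation}\label{eq:grad}
\scrH_1e_i=2\sum_{\ell}\sum_{j\sim i}B_\ell v_j\,(v_j^{\HH}B_\ell^{\HH}u_i),\qquad
\scrH_2e_i=2\sum_{\ell}\sum_{j\sim i}B_\ell^{\HH}u_j\,(u_j^{\HH}B_\ell v_i),
\end{equation}
and the KKT condition of \eqref{eq:opt} is
\begin{equation}\label{eq:KKT}
\scrH_1(U,V)=U\Lambda_1,\quad \scrH_2(U,V)=V\Lambda_2,\quad \Lambda_1=\Lambda_1^{\HH},\quad\Lambda_2=\Lambda_2^{\HH}.
\end{equation}

If $Q_1,Q_2$ are $\tau_k$-block diagonal unitary matrices over $\bbF$, then $f(UQ_1,VQ_2)=f(U,V)$ and $\scrH_i(UQ_1,VQ_2)=\scrH_i(U,V)Q_i$. We therefore identify $(U,V)$ with $(UQ_1,VQ_2)$. The quotient $\cX$ is a compact manifold whose points record the column spaces of all $U_i$ and $V_i$. The schemes \eqref{eq:Jac} and \eqref{eq:GS} induce maps $\scrJ$ and $\scrG$ on $\cX$. We regard them as defined on the open sets where the arguments of $\pol$ have rank $k$. There $\pol(H)=H(H^{\HH}H)^{-1/2}$, so both maps are smooth jointly in the point and the data.

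A fixed point of $\scrJ$ is a KKT point. Indeed, suppose $\scrH_1=UQ\Lambda$ with $Q$ block diagonal unitary and $\Lambda\succ0$. By \eqref{eq:grad}, the diagonal blocks $Q_{ii}\Lambda_{ii}$ of $U^{\HH}\scrH_1$ are positive semidefinite, and uniqueness of the polar decomposition gives $Q=I$. The same applies to $\scrH_2$. When $k=1$, conversely, every KKT point in the domain of $\scrJ$ is fixed.

We will use the standard formulas for the derivative of the polar factor.

\begin{lemma}\label{lm:polar}
Let $H=X\Lambda$ be the polar decomposition along a smooth curve of matrices of full column rank, and put $\Omega=X^{\HH}\dot X$. Then $\langle\dot X\Lambda,Y\rangle=\langle\dot H,Y\rangle$ for every $Y$ tangent to the Stiefel manifold at $X$, and
$$
(I-XX^{\HH})\dot X=(I-XX^{\HH})\dot H\Lambda^{-1},\qquad
\Omega\Lambda+\Lambda\Omega=X^{\HH}\dot H-\dot H^{\HH}X.
$$
\end{lemma}

\begin{proof}
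Use $\dot H=\dot X\Lambda+X\dot\Lambda$, where $\dot\Lambda$ is Hermitian, while $\Omega$ and $X^{\HH}Y$ are skew-Hermitian.
\end{proof}

The next definition says what it means for Jacobi-type updating to imitate a map.

\begin{definition}\label{def:sim}
Let $g$ be a smooth map of $\bbK^d$ into its interior, where $d\le d_0:=\dim\cX$. The data {\em simulate $g$ in $m$ steps with $C^r$ error below $\delta$} if there is a chart $\psi$ of $\cX$ such that
\begin{enumerate}[{\rm (S1)}]
\item $\Phi=\psi^{-1}\circ\scrJ^m\circ\psi$ is defined on $\bbK^{d_0}$, maps $\bbK^{d_0}$ into its interior, and satisfies $\|\Phi-g\oplus0\|_{C^r}<\delta$ there;
\item the set $\bigcup_{j=0}^{m-1}\scrJ^j(\psi(\bbK^{d_0}))$ contains no KKT point.
\end{enumerate}
\end{definition}

\begin{remark}\label{rk:open}
The set in (S2) is compact, has nonempty interior, and is mapped into itself by $\scrJ$. The KKT residual has a positive minimum on it. So an iteration started there never passes a residual-based stopping test with a small enough tolerance. Also, (S1) and (S2) persist under small changes of the data, with the same $\psi$. This is because the cube is compact, $\scrJ$ depends smoothly on the data, and \eqref{eq:KKT} is a closed condition on the point and the data.
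\end{remark}

\section{Gauss-Seidel-type {\em vs.} Jacobi-type near a KKT Point}\label{sec:local}
At a maximizer of \eqref{eq:opt} the multipliers $\Lambda_i$ are positive semidefinite \cite[Theorem~3.2]{lwy}. They are then positive definite exactly when the $\scrH_i$ have rank $k$.

\begin{theorem}\label{thm:local}
Suppose that $\dim\cX>0$ and that $(U,V)$ satisfies \eqref{eq:KKT} with $\Lambda_1,\Lambda_2\succ0$. Let $\rJ$ and $\rGS$ be the spectral radii of $\DD\scrJ$ and $\DD\scrG$ at this common fixed point. Then
\begin{enumerate}[{\rm (a)}]
\item the eigenvalues of $\DD\scrJ$ are real, and those of $\DD\scrG$ are real and nonnegative;
\item $\min\{\rJ,\rJ^2\}\le\rGS\le\max\{\rJ,\rJ^2\}$;
\item each of $\rJ<1$ and $\rGS<1$ is equivalent to negative definiteness of the Hessian of $f$ on $\cX$ at this point.
\end{enumerate}
\end{theorem}

\begin{proof}
Give the tangent spaces of the two Stiefel manifolds the inner products $\langle X\Lambda_i,Y\rangle$, and write $(\cdot,\cdot)$ for the resulting inner product on their direct sum. Represent the Euclidean second derivative of $f$ on this sum by the self-adjoint operator
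$$
L=M+K,\qquad M=\begin{bmatrix}M_1&0\\0&M_2\end{bmatrix},\quad
K=\begin{bmatrix}0&C\\C^*&0\end{bmatrix}.
$$
Since $f$ is convex in $U$ and in $V$ separately, $M\succeq0$. By Lemma~\ref{lm:polar}, the derivatives of \eqref{eq:Jac} and \eqref{eq:GS} are $L$ and
$$
L_{\rm GS}=\begin{bmatrix}I&0\\-C^*&I\end{bmatrix}^{-1}\begin{bmatrix}M_1&C\\0&M_2\end{bmatrix}.
$$
All pairs $(UQ_1,VQ_2)$ are fixed by \eqref{eq:Jac}, and $Q_1$ and $Q_2$ vary independently. Hence $M=I$ and $K=0$ on the directions tangent to this family. We restrict all operators to the orthogonal complements of these directions in the two factors. Then $L$ and $L_{\rm GS}$ represent $\DD\scrJ$ and $\DD\scrG$.

For a unit vector $z$ put $\alpha(z)=(Mz,z)\ge0$ and $\beta(z)=(Kz,z)$. Changing the sign of the second component of $z$ preserves $\alpha$ and changes the sign of $\beta$. Therefore
\begin{equation}\label{eq:rJ}
\rJ=\lambda_{\max}(L)=\max_{\beta(z)\ge0}\,[\alpha(z)+\beta(z)].
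\end{equation}
Next, a block diagonal similarity for $\mu\ne0$, and continuity at $\mu=0$, give
$$
\det(\mu^2I-L_{\rm GS})
=\det\begin{bmatrix}\mu^2I-M_1&-C\\-\mu^2C^*&\mu^2I-M_2\end{bmatrix}
=\det(\mu^2I-\mu K-M).
$$
If $\mu\in\bbC$ is a zero and $z$ is a unit null vector in the complexified space, then $\mu^2-\beta(z)\mu-\alpha(z)=0$. Since $\alpha(z)\ge0$ and $\beta(z)$ is real, $\mu$ is real. This proves item (a).

Let $\mu(z)\ge0$ be the larger root of that quadratic, and let $\mu_*$ be its maximum over real unit vectors $z$. Then $\mu_*^2I-\mu_*K-M$ is positive semidefinite and singular. So $\mu_*$ is the largest zero of the determinant, which is even in $\mu$, and $\rGS=\mu_*^2$. Because $\mu(z)$ is nondecreasing in $\beta$, the maximum may again be restricted to $\beta(z)\ge0$. For such a $z$ put $s=\alpha+\beta$. If $s=0$, then $\mu(z)=0$. Otherwise $\mu(z)$ is the only positive root of the quadratic, whose values at $s$ and $\sqrt s$ are $\alpha(s-1)$ and $\beta(1-\sqrt s)$. These have a nonpositive product. In both cases
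$$
\min\{s,\sqrt s\}\le\mu(z)\le\max\{s,\sqrt s\}.
$$
Both bounds increase with $s$. Maximizing over $z$ and using \eqref{eq:rJ} yields item (b).

Along a curve on a Stiefel manifold, $U^{\HH}\ddot U+\ddot U^{\HH}U=-2\dot U^{\HH}\dot U$. Together with \eqref{eq:KKT}, this shows that the second derivative of $f$ along a curve with velocity $z$ is $(Lz,z)-(z,z)$. Item (c) now follows from \eqref{eq:rJ} and item (b).
\end{proof}

\begin{remark}
Both bounds in item (b) are attained. Take $k=1$, $U=V=e_1\in\bbF^2$, and $0<\sigma<1$. The single matrix $\diag(1,\sigma)$ gives $(\rJ,\rGS)=(\sigma,\sigma^2)$. The pair $e_1e_1^{\T}$, $\sqrt\sigma\,e_2e_1^{\T}$ gives $(\rJ,\rGS)=(\sigma,\sigma)$. In general, when $0<\rJ<1$, one Gauss-Seidel step is worth between one and two Jacobi steps, as measured by these factors.
\end{remark}

\section{An Attracting Two-Cycle}\label{sec:cycle}
\subsection{A matrix and its transpose}\label{ssec:pair}
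In this subsection $k=1$ and $(B_1,B_2)=(A,A^{\T})$ with $A\in\bbR^{n\times n}$. The iterates lie in $\bbF^n$. The state space consists of pairs of lines and will be denoted by $\cX_1$. We represent $(u,v)$ by nonzero vectors $(x,y)$ with $v$ parallel to $x$ and $u$ parallel to $\bar y$, and put
$$
w_1=y^{\T}Ax,\qquad w_2=y^{\T}A^{\T}x.
$$
The exchange $\Sigma(u,v)=(v,u)$ swaps $|w_1|$ and $|w_2|$. It preserves $f$ and hence commutes with $\scrJ$. So $\scrT:=\Sigma\circ\scrJ$ satisfies $\scrT^m=\scrJ^m$ for even $m$.

If $w_1\ne0$, then $u^{\HH}\scrH_1=v^{\HH}\scrH_2=2f>0$, so $\scrT$ is defined. By \eqref{eq:grad} it is given by
\begin{equation}\label{eq:T}
x^+=(A+\xi A^{\T})x,\qquad y^+=(A^{\T}+\xi A)y,\qquad \xi=\bar w_2/\bar w_1.
\end{equation}
At a KKT point in its domain, $\scrT$ agrees with $\Sigma$. Consequently,
\begin{equation}\label{eq:notKKT}
\text{a point is not a KKT point if $|w_2|<|w_1|$ there and at its image under $\scrT$.}
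\end{equation}

Our basic example is
\begin{equation}\label{eq:A0}
A_0=\begin{bmatrix}0&3&-2&0&2\\0&0&1&-1&0\\0&0&1&1&-2\\0&0&0&0&3\\0&0&0&0&0\end{bmatrix},\qquad
x_*=\begin{bmatrix}1\\1\\1\\0\\0\end{bmatrix},\qquad
y_*=\begin{bmatrix}0\\0\\1\\1\\1\end{bmatrix}.
\end{equation}
Direct multiplication gives
\begin{equation}\label{eq:A0id}
A_0x_*=x_*,\quad A_0^{\T}y_*=y_*,\quad A_0^{\T}x_*=3e_2,\quad A_0y_*=3e_4,\quad y_*^{\T}x_*=1.
\end{equation}

\begin{lemma}\label{lm:core}
For $(B_1,B_2)=(A_0,A_0^{\T})$, $k=1$, and either field, the pairs $(u,v)=(y_*,x_*)/\sqrt3$ and $(u,v)=(x_*,y_*)/\sqrt3$ form a two-cycle of $\scrJ$. Neither is a KKT point, and $\DD(\scrJ^2)$ is nilpotent at both.
\end{lemma}

\begin{proof}
At $(x,y)=(x_*,y_*)$ we have $w_1=1$ and $w_2=0$. So this point is fixed by $\scrT$, and it is not a KKT point by \eqref{eq:notKKT}. The other point is its image under $\Sigma$, so it suffices to treat the first.

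Use the coordinates $x=x_*+p$, $y=y_*+q$ with $y_*^{\T}p=x_*^{\T}q=0$. By \eqref{eq:T} and \eqref{eq:A0id}, the derivative of $\scrT$ is
\begin{equation}\label{eq:pq}
p^+=A_0p+3\eta e_2,\qquad q^+=A_0^{\T}q+3\eta e_4,
\end{equation}
where $\bar\eta=3(p_4+q_2)$. No normalization term appears, because \eqref{eq:pq} preserves the two constraints. The eigenvalues of $A_0$ are $1,0,0,0,0$. Hence $A_0^4p=0$ and $(A_0^{\T})^4q=0$ under these constraints. Moreover, $A_0e_2=3e_1$, $A_0e_1=0$, $A_0^{\T}e_4=3e_5$, and $A_0^{\T}e_5=0$. So after $j\ge4$ steps of \eqref{eq:pq}, with any inputs $\eta_0,\dots,\eta_{j-1}$,
\begin{equation}\label{eq:pqsol}
p=3\eta_{j-1}e_2+9\eta_{j-2}e_1,\qquad q=3\eta_{j-1}e_4+9\eta_{j-2}e_5.
\end{equation}
In particular $p_4=q_2=0$. Thus $\eta_j=0$ for $j\ge4$, and $p=q=0$ after six steps.
\end{proof}

On this cycle $f=1/9$, whereas $f(e_1,e_2)=9$. The objective values along nearby orbits therefore converge, but to at most $1/81$ of the maximum.

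\subsection{General block structures}
To pass from $k=1$ to any $\tau_k$, we append strongly graded diagonal entries.

\begin{lemma}\label{lm:pad}
Let $A\in\bbR^{n\times n}$, and suppose that for $k=1$ the pair $(A,A^{\T})$ simulates $g$ in $m$ steps with $C^r$ error below $\delta$. Then, for every partition $\tau_k$, every $N\ge2$, and all $n_1,n_2\ge n+k-1$, so do all data in a nonempty open subset of $(\bbF^{n_1\times n_2})^N$.
\end{lemma}

\begin{proof}
By Remark~\ref{rk:open}, one set of data suffices. Let $\omega_i=\omega^{i-1}$ for $1\le i\le k$, with $\omega$ large, and take
$$
B_1=\diag(A,\omega_2,\dots,\omega_k),\qquad B_2=\diag(A^{\T},\omega_2,\dots,\omega_k),\qquad B_\ell=0\ \ (\ell>2),
$$
completed by zero rows and columns. Split $\bbF^{n_1}$ accordingly into $E_1=\bbF^n$, the lines $E_2,\dots,E_k$, and a remainder $E_0$. The pairs $U=\diag(u,I_{k-1})$, $V=\diag(v,I_{k-1})$, completed by zero rows, form an embedded copy $\cM\subseteq\cX$ of $\cX_1$.

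Let $\scrJ_1$ be the Jacobi map of $(A,A^{\T})$ on $\cX_1$. On $\cM$, the first columns of $\scrH_1$ and $\scrH_2$ are the gradients for $k=1$, and the other columns are $4\omega_i^2u_i$ and $4\omega_i^2v_i$. So $\scrJ$ restricts to $\scrJ_1$ on $\cM$, and the KKT points in $\cM$ are those for $k=1$. Where $\scrJ_1$ is defined, the polar decomposition is
$$
\scrH_1=U^+\diag(\lambda_1,\dots,\lambda_k),\qquad \lambda_i=4\omega_i^2\ \ (i\ge2),
$$
with $U^+$ and $\lambda_1>0$ independent of $\omega$.

We claim that the map induced by $\DD\scrJ$ on the normal bundle $T\cX|_{\cM}/T\cM$ tends to zero smoothly over the domain of $\scrJ_1$ as $\omega\to\infty$. We treat the factor $U$; the factor $V$ is handled in the same way. Put $\Omega=(U^+)^{\HH}\dot U^+$. The normal part of $\dot U^+$ is described by
\begin{enumerate}[(i)]
\item the entries $\Omega_{ji}$ with $j\not\sim i$;
\item the columns $2,\dots,k$ of $(I-U^+(U^+)^{\HH})\dot U^+$;
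\item the $E_0$-component of the first column of $\dot U^+$.
\end{enumerate}
On $\cM$ every $U^{\HH}B_\ell V$ is diagonal, so differentiating \eqref{eq:grad} gives
$$
\dot\scrH_1e_i=2\sum_\ell B_\ell\dot v_i\,(v_i^{\HH}B_\ell^{\HH}u_i)
+2\sum_\ell\sum_{j\sim i}B_\ell v_j\,(\dot v_j^{\HH}B_\ell^{\HH}u_i+v_j^{\HH}B_\ell^{\HH}\dot u_i).
$$
The $E_0$-component of this vector is zero. Since $B_\ell v_j\in E_j$, its $E_j$-component for $j\ge1$ has the form
$$
\omega_i\omega_j\alpha_{ji}+\omega_j^2\beta_{ji},\qquad\text{with $\beta_{ji}=0$ if $j\not\sim i$}.
$$
Here $\alpha_{ji}$ and $\beta_{ji}$ are smooth in $(u,v)$, real-linear in $(\dot U,\dot V)$, and independent of $\omega$. By Lemma~\ref{lm:polar}, each quantity in (i) is a fixed smooth expression times $\omega_i\omega_j/(\lambda_i+\lambda_j)$, with $i\ne j$. Column $i$ in (ii) is a fixed projection of $(\omega_i\alpha_{1i}+\beta_{1i})/(4\omega_i^2)$. The quantity in (iii) is zero. All of them tend to zero with all derivatives in $(u,v)$, which proves the claim.

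Let $\psi_1$ be the chart provided by the hypothesis, and put $G=\psi_1^{-1}\circ\scrJ_1^m\circ\psi_1$. The range of $\psi_1$ is contractible, so its normal bundle is trivial. The tubular neighborhood theorem gives a chart $\chi(z,z')$ of $\cX$, independent of $\omega$, with $\chi(z,0)=\psi_1(z)$. Write $\chi^{-1}\circ\scrJ^m\circ\chi=(\Phi_1,\Phi_2)$. For $z$ in the cube, $\Phi_1(z,0)=G(z)$ and $\Phi_2(z,0)=0$. By the claim and the chain rule, $Y_\omega(z):=\DD_{z'}\Phi_2(z,0)$ tends to zero in $C^r$.

In the chart $\psi(z,z')=\chi(z,\mu z')$, the map $\scrJ^m$ becomes
$$
\big(\Phi_1(z,\mu z'),\ \mu^{-1}\Phi_2(z,\mu z')\big),
$$
which tends to $(G(z),Y_\omega(z)z')$ in $C^r$ on the cube as $\mu\to0$. Taking first $\omega$ large and then $\mu$ small gives (S1). As $\mu\to0$, the set in (S2) shrinks to the corresponding compact subset of $\cM$, which misses the closed set of KKT points. This gives (S2).
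\end{proof}

\begin{theorem}\label{thm:cycle}
Let $\bbF=\bbR$ or $\bbC$, let $\tau_k$ be any partition, and let $N\ge2$ and $n_1,n_2\ge k+4$. For all data in a nonempty open subset of $(\bbF^{n_1\times n_2})^N$, the map $\scrJ$ has a two-cycle of non-KKT points that attracts a neighborhood of itself.
\end{theorem}

\begin{proof}
Center a chart at a point of the cycle in Lemma~\ref{lm:core}. A linear change of coordinates makes the nilpotent derivative of $\scrJ^2$ smaller than $1/4$ in norm. After shrinking the chart by a scalar factor, $(A_0,A_0^{\T})$ simulates the zero map in two steps with $C^1$ error below $1/2$. Apply Lemma~\ref{lm:pad}. For the resulting data, $\Phi$ is a contraction of the cube into its interior. Its fixed point is not a KKT point, and so is not fixed by $\scrJ$.
\end{proof}

\begin{remark}\label{rk:small}
Two small cases complement the theorem.
\begin{enumerate}[(i)]
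\item For a single block, $t=1$, the condition $N\ge2$ is necessary. If $N=1$, then $U^+$ and $V^+$ span the ranges of $B_1V$ and $B_1^{\HH}U$, as long as $U^{\HH}B_1V$ is nonsingular. This is subspace iteration. When the $k$th singular value of $B_1$ exceeds the next one, it converges from almost every initial guess.
\item Over $\bbR$, an open set of initial guesses can fail even for exactly diagonal data. Take $k=1$, $B_1=2I_2$, and $B_2=\diag(1,2)$. Let $u$ and $v$ be parallel to $(1,\alpha)^{\T}$ and $(1,\beta)^{\T}$, and put $s=\alpha\beta$. Then
$$
(\alpha^+,\beta^+)=\varphi(s)\,(\beta,\alpha),\qquad s^+=s\,\varphi(s)^2,\qquad \varphi(s)=\frac{6+8s}{5+6s}.
$$
Since $\varphi(-\frac12)=\varphi'(-\frac12)=1$, the map $s\mapsto s^+$ fixes $-\frac12$ and has derivative zero there. For initial $s$ near $-\frac12$, the product of the factors $\varphi(s)$ therefore converges. The iterates approach a two-cycle $(\alpha,\beta)\leftrightarrow(\beta,\alpha)$ with $\alpha\beta=-\frac12$. We make no claim that these cycles survive perturbation of the data.
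\end{enumerate}
\end{remark}

\section{Universality of Jacobi-type Updating}\label{sec:univ}
The idea is to attach weighted paths to $A_0$. They store past values of the scalar $\xi$ in \eqref{eq:T} and feed products of those values back into $\xi$. Because $x$ and $y$ traverse a path in opposite directions, only certain symmetrized polynomials arise in this way. We remove that restriction by letting $\xi$ carry a periodic clock signal as well. The resulting recurrences can evaluate any polynomial map.

\subsection{Attainable maps}
We work in the setting of subsection~\ref{ssec:pair}. A smooth map $G:\bbR^d\to\bbR^d$ is {\em $(n,m)$-attainable} if there are matrices $A_\nu\in\bbR^{n\times n}$, with associated maps $\scrT_\nu$, and charts $\psi_\nu$ of $\cX_1$ such that, as $\nu\to\infty$,
\begin{itemize}
\item $\psi_\nu^{-1}\circ\scrT_\nu^m\circ\psi_\nu\to G\oplus0$ smoothly;
\item the image under $\psi_\nu$ of any fixed compact set eventually contains no KKT point for $(A_\nu,A_\nu^{\T})$.
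\end{itemize}
A {\em graph map} is a smooth map that has the form $\iota(z)=(z,\chi(z))$ after a permutation of coordinates.

\begin{lemma}\label{lm:closure}
\begin{enumerate}[{\rm (a)}]
\item For fixed $n$ and $m$, attainability is preserved under smooth limits and under conjugation by diffeomorphisms of $\bbR^d$.
\item If $G$ is $(n,m)$-attainable, then $G^j$ is $(n,jm)$-attainable.
\item Let $G$ be $(n,m)$-attainable, and let $\iota$ be a graph map whose range contains that of $G$. If $G\circ\iota=\iota\circ g$, then $g$ is $(n,m)$-attainable.
\end{enumerate}
\end{lemma}

\begin{proof}
For item (a), use a diagonal sequence, or compose the charts with the diffeomorphism. Item (b) holds because smooth convergence is preserved under composition. For item (c), let $G_1$ be the first component of $G$ in the splitting that defines $\iota$. Conjugation by $(z,z')\mapsto(z,\chi(z)+\mu z')$ turns $G$ into
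$$
(z,z')\mapsto\big(G_1(z,\chi(z)+\mu z'),\,0\big).
$$
This tends smoothly to $g\oplus0$ as $\mu\to0$, and item (a) applies.
\end{proof}

\subsection{Scalar recurrences}
For a polynomial $F$ in $h=(h_1,\dots,h_R)$ with real coefficients, define
$$
\sigma_F:\bbF^R\to\bbF^R,\qquad \sigma_F(h)=\big(\overline{F(h)},h_1,\dots,h_{R-1}\big).
$$
For a finite nonempty set $S\subset\bbZ$, define
\begin{equation}\label{eq:FS}
F_S(h)=\sum_{s\in S}\ \prod_{i\in S\setminus\{s\}}h_{|i-s|}.
\end{equation}
We call $S$ {\em admissible} if $\max S-\min S\le R-1$ and $|S|\le R/3$.

\begin{lemma}\label{lm:rec}
Let $R\ge3$, and let $F$ be a real linear combination of $J$ polynomials $F_S$ with admissible $S$. Then $\sigma_F^m$ is $(n,m)$-attainable for every $m\ge R+1$, with $n=5+(J+1)(R+1)$.
\end{lemma}

\begin{proof}
Translating $S$ does not change $F_S$, so we may assume that each $S\subseteq\{2,\dots,R+1\}$. Add one more term, with $S=\{2\}$ and coefficient zero; it will serve as a memory. The objects $Z,Z',W,\Delta,a,b$ below are defined separately for each of the $J+1$ terms $cF_S$.

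{\em The matrix.} Let $0<\epsilon<1$. Define matrices of order $R+1$ by
$$
Z=\sum_{i\in S}e_ie_{i-1}^{\T},\qquad
Z'=\sum_{i\in\{2,\dots,R+1\}\setminus S}e_ie_{i-1}^{\T},\qquad
A_S=W(Z'+Z^{\T}),\qquad W=\epsilon^{-|S|/R}.
$$
Let $A$ be the block arrowhead matrix with leading block $A_0$ and one further diagonal block for each term. That block is coupled only to $A_0$, according to
\begin{equation}\label{eq:arrow}
\begin{bmatrix}A_0&c\,\epsilon\,e_3e_{R+1}^{\T}\\ \epsilon\,e_1e_3^{\T}&A_S\end{bmatrix}.
\end{equation}

{\em The chart.} Let $\Delta=\diag(\Delta_1,\dots,\Delta_{R+1})$, where $\Delta_1=\epsilon$, and $\Delta_i/\Delta_{i-1}$ equals $\epsilon W$ for $i\in S$ and $W$ otherwise. Then $\Delta_{R+1}=\epsilon^{1+|S|}W^R=\epsilon$, and
\begin{equation}\label{eq:scale}
\Delta^{-1}A_S\Delta=Z'+\epsilon W^2Z^{\T},\qquad
\epsilon\,\Delta^{-1}A_S^{\T}\Delta=Z+\epsilon W^2(Z')^{\T}.
\end{equation}
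Admissibility gives $\epsilon W^2\le\epsilon^{1/3}$. Write the leading blocks of $x$ and $y$ as
$$
x_*+\epsilon p\quad\text{and}\quad y_*+\epsilon q,\qquad y_*^{\T}p=x_*^{\T}q=0,
$$
and the blocks belonging to a term as $\Delta a$ and $\epsilon^2\Delta^{-1}b$, respectively. Together, $p$, $q$, and all the $a,b\in\bbF^{R+1}$ are the coordinates of a chart of $\cX_1$.

{\em The limit $\epsilon\to0$.} The first and last entries of $\Delta a$ and of $\epsilon^2\Delta^{-1}b$ are $\epsilon$ times those of $a$ and $b$. So the off-diagonal blocks in \eqref{eq:arrow} contribute $O(\epsilon^2)$ to $w_1$ and $w_2$. By \eqref{eq:A0id} and \eqref{eq:scale},
\begin{equation}\label{eq:eta}
w_1=1+o(1),\qquad w_2=\epsilon\,[\bar\eta+o(1)],\qquad
\bar\eta:=3(p_4+q_2)+\sum_{\rm terms}b^{\T}Za.
\end{equation}
The error terms are polynomials of bounded degree in the coordinates, with coefficients tending to zero. Hence $\xi/\epsilon\to\eta$ smoothly. The errors in the rest of this step are also meant in the sense of smooth convergence.

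The leading blocks of $x^+$ and $y^+$ in \eqref{eq:T} are
$$
x_*+\epsilon\,[A_0p+3\eta e_2+o(1)]\quad\text{and}\quad y_*+\epsilon\,[A_0^{\T}q+3\eta e_4+o(1)].
$$
The factors that restore the normalization of the chart are therefore $1+o(\epsilon)$. The other blocks of $x^+$ and $y^+$, multiplied by $\Delta^{-1}$ and $\epsilon^{-2}\Delta$ respectively, are
$$
(e_1+\xi c\,e_{R+1})(1+\epsilon p_3)+\Gamma a
\quad\text{and}\quad
(c\,e_{R+1}+\xi e_1)(1+\epsilon q_3)+\Gamma^{\T}b.
$$
Here $\Gamma=\Delta^{-1}(A_S+\xi A_S^{\T})\Delta$, which tends to $Z'+\eta Z$ by \eqref{eq:scale}. So in our charts $\scrT$ converges smoothly to the map $G$ given by \eqref{eq:pq} and
\begin{equation}\label{eq:ab}
a^+=(Z'+\eta Z)a+e_1,\qquad b^+=(Z'+\eta Z)^{\T}b+c\,e_{R+1},
\end{equation}
with $\eta$ as in \eqref{eq:eta}. On any compact set of coordinates and on its image, $|w_2|<|w_1|$ for small $\epsilon$. By \eqref{eq:notKKT}, $G$ is $(n,1)$-attainable.

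{\em Reduction to $\sigma_F$.} Define $\iota(h)$ for $h\in\bbF^R$ by
$$
p=3h_1e_2+9h_2e_1,\quad q=3h_1e_4+9h_2e_5,\quad
a_j=\prod_{i\in S,\,i\le j}h_{j+1-i},\quad b_j=c\prod_{i\in S,\,i>j}h_{i-j}.
$$
This is a graph map, because the extra term with $S=\{2\}$ has $(a_2,\dots,a_{R+1})=h$. In components, \eqref{eq:ab} says that $a_1^+=1$, $b_{R+1}^+=c$, and, for $2\le i\le R+1$,
$$
(a_i^+,b_{i-1}^+)=\begin{cases}\eta\,(a_{i-1},b_i),&i\in S,\\ (a_{i-1},b_i),&i\notin S.\end{cases}
$$
Together with \eqref{eq:pq} and \eqref{eq:pqsol}, this has two consequences. First, after $m\ge R+1$ steps from any state, the state is $\iota(\eta_{m-1},\dots,\eta_{m-R})$. Second, a step with input $\eta$ sends $\iota(h)$ to $\iota(\eta,h_1,\dots,h_{R-1})$. At $\iota(h)$ we have $p_4=q_2=0$ and
$$
b^{\T}Za=\sum_{s\in S}b_sa_{s-1}=cF_S(h),
$$
so that $\eta=\overline{F(h)}$. Hence $G\circ\iota=\iota\circ\sigma_F$, and the range of $G^m$ lies in that of $\iota$. Lemma~\ref{lm:closure}(b,c) completes the proof.
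\end{proof}

\subsection{A clock and polynomial maps}
The next lemma isolates single monomials from the sums \eqref{eq:FS} and switches them on at prescribed times.

\begin{lemma}\label{lm:clock}
Let $P\ge5$ be odd and $R=8P$. Let $\phi_0=0$. For $1\le l\le P-1$, let $\phi_l$ be a real polynomial of degree at most two in the variables $h_a$ with $1\le a\le P-1$ and $a\ne l$. Put
$$
\Theta=\sigma_{\phi_{P-1}}\circ\dots\circ\sigma_{\phi_1}\circ\sigma_{\phi_0}:\bbF^R\to\bbF^R.
$$
Then $\Theta^{10}$ is $(n,10P)$-attainable for some $n$.
\end{lemma}

\begin{proof}
All congruences are modulo $P$. Let $\kappa^{(l)}\in\bbR^R$ have entry $1$ at the positions $a\equiv l$ and entry $0$ elsewhere. We will construct real linear combinations $F_\lambda$ of the $F_S$, over a fixed list of admissible sets, such that for $0\le l\le P-1$
\begin{equation}\label{eq:clock}
F_\lambda(\lambda\kappa^{(l)}+h)=\lambda\kappa_1^{(l+1)}+\phi_l(h)+O(1/\lambda)
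\end{equation}
coefficientwise as $\lambda\to\infty$. Note that $\kappa_1^{(l+1)}$ is $1$ for $l=0$ and $0$ otherwise. It follows from \eqref{eq:clock} that
$$
\sigma_{F_\lambda}(\lambda\kappa^{(l)}+h)-\lambda\kappa^{(l+1)}\to\sigma_{\phi_l}(h)\quad\text{smoothly}.
$$
So the conjugate of $\sigma_{F_\lambda}^{10P}$ by the translation through $\lambda\kappa^{(0)}$ tends to $\Theta^{10}$. The conclusion then follows from Lemmas~\ref{lm:rec} and~\ref{lm:closure}(a).

We first produce the term $\lambda\kappa_1^{(l+1)}$. With $(\alpha,\beta,\gamma)=(h_P,h_{2P},h_{3P})$, let
\begin{align*}
C(h)&=\tfrac12\big(F_{\{0,P,2P\}}+F_{\{0,P,3P\}}-F_{\{0,P,2P,3P\}}\big)(h)\\
&=\tfrac12(\alpha^2+3\alpha\beta+\alpha\gamma+\beta\gamma)-\alpha\beta\gamma-\alpha^2\beta.
\end{align*}
This polynomial is $0$ at $(0,0,0)$ and $1$ at $(1,1,1)$, and its gradient vanishes at both points. It plays the role of the familiar purification polynomial $3z^2-2z^3$. Since each $F_S$ is homogeneous, $\lambda C(h/\lambda)$ is a linear combination of the same three $F_S$. Its value at $\lambda\kappa^{(l)}+h$ is $\lambda\kappa_1^{(l+1)}+O(1/\lambda)$.

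Next fix $l\ne0$ and a monomial $1$, $h_a$, or $h_ah_b$ of $\phi_l$, where $a=b$ is allowed. Correspondingly let $I=\emptyset$, $\{a\}$, or $\{a,-b\}$, and put
$$
T=\{l,\,l+P,\,l+2P,\,l+3P\},\qquad S=\{0\}\cup I\cup T\cup(-T).
$$
The union is disjoint. The set $S$ is admissible, because $|S|\le11\le R/3$ and $\max S-\min S\le8P-2$. In $F_S(\lambda\kappa^{(l')}+h)$, the summand indexed by $s$ is a polynomial in $\lambda$. Its degree is the number of $i\in S\setminus\{s\}$ with $|i-s|\equiv l'$. There are three cases.
\begin{itemize}
\item If $s=0$ and $l'=l$, the degree is $8$, and the leading coefficient is the chosen monomial.
\item If $s=0$ and $l'\ne l$, the degree is at most $|I|\le2$.
\item If $s\ne0$, then $s\not\equiv0$. For $i\in T$, the distances from $s$ to $i$ and to $-i$ differ by $2\min\{i,|s|\}$. This is not divisible by $P$, because $P$ is odd and divides neither $i$ nor $s$. So at most one of $i$ and $-i$ is counted, and the degree is at most $4+1+|I|\le7$.
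\end{itemize}
Thus $\lambda^{-8}F_S(\lambda\kappa^{(l')}+h)$ equals the monomial plus $O(1/\lambda)$ if $l'=l$, and is $O(1/\lambda)$ otherwise. Multiply each $\lambda^{-8}F_S$ by the coefficient of its monomial and add all of these to $\lambda C(h/\lambda)$. The sum $F_\lambda$ satisfies \eqref{eq:clock}.
\end{proof}

\begin{lemma}\label{lm:poly}
For every real polynomial map $\gamma:\bbR^d\to\bbR^d$, the iterate $\gamma^{10}$ is $(n,m)$-attainable for some $n$ and some even $m$.
\end{lemma}

\begin{proof}
One application of $\Theta$, which we call a round, produces new values $\zeta_0=0,\zeta_1,\dots,\zeta_{P-1}$, with $\zeta_l=\overline{\phi_l(h)}$. When $\zeta_l$ is computed, $h_a=\zeta_{l-a}$ for $a\le l$, and $h_a=\zeta^-_{P+l-a}$ for $l<a<P$. Here $\zeta^-$ refers to the previous round. For $1\le i\le d$ choose
$$
\phi_i=h_{d+1},\qquad \phi_{d+i}=h_d,\qquad \phi_{2d+i}=\tfrac12(h_d+h_{2d}).
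$$
Then $\zeta_i=\overline{\zeta^-_{P-d-1+i}}$, $\zeta_{d+i}=\bar\zeta_i$, and $\zeta_{2d+i}=\Re\zeta_i$.

Each later $\zeta_l$ may be any real polynomial of degree at most two in the real numbers $\zeta_{2d+1},\dots,\zeta_{l-1}$. We use these steps to evaluate $\gamma$ by additions and multiplications, so that the last $d$ values of the round are $\gamma(\Re\zeta_1,\dots,\Re\zeta_d)$. Inserting idle steps makes $P$ odd and at least $5$. No $\phi_l$ involves $h_l$, so Lemma~\ref{lm:clock} applies.

From the second round on, $z=(\zeta_1,\dots,\zeta_d)$ is real. The whole round is then a polynomial function $\varrho(z)$, and the next round is $\varrho(\gamma(z))$. Let $\iota(z)\in\bbF^{8P}$ list the eight rounds $\varrho(z),\varrho(\gamma(z)),\dots,\varrho(\gamma^7(z))$, most recent value first. Then $\iota$ is a graph map on $\bbR^d$, its range contains that of $\Theta^{10}$, and $\Theta\circ\iota=\iota\circ\gamma$. Now apply Lemma~\ref{lm:closure}(c).
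\end{proof}

\subsection{The main theorem}
\begin{theorem}\label{thm:main}
Let $\bbF=\bbR$ or $\bbC$, let $g$ be a smooth map of $\bbK^d$ into its interior, and let $r\ge1$ and $\delta>0$. There are an integer $n$ and an even integer $m$ such that
\begin{enumerate}[{\rm (a)}]
\item for $k=1$, some pair $(A,A^{\T})$ with $A\in\bbR^{n\times n}$ simulates $g$ in $m$ steps with $C^r$ error below $\delta$;
\item for every partition $\tau_k$, every $N\ge2$, and all $n_1,n_2\ge n+k-1$, the same is true of all data in a nonempty open subset of $(\bbF^{n_1\times n_2})^N$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first write $g$ as a tenth iterate by using disjoint copies of its domain, as in \cite{ruta}. Extend $g$ smoothly beyond $\bbK^d$. Choose a smooth $\gamma_0:\bbR^d\to\bbR^d$ such that $\gamma_0(z)=z+3e_1$ near $\bbK^d+3ie_1$ for $0\le i\le8$, and $\gamma_0(z)=g(z-27e_1)$ near $\bbK^d+27e_1$. Then $\gamma_0^{10}=g$ on $\bbK^d$.

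By the Weierstrass theorem with derivatives, $\gamma_0$ is a smooth limit of polynomial maps. So there is a polynomial map $\gamma$ such that $\gamma^{10}$ sends $\bbK^d$ into its interior and $\|\gamma^{10}-g\|_{C^r}<\delta$. Apply Lemma~\ref{lm:poly}, and recall that $\scrT^m=\scrJ^m$ for even $m$. We obtain a matrix $A$ and a chart $\psi$ such that (S1) holds and $\psi(\bbK^{d_0})$ contains no KKT point.

If $\scrJ^j(\psi(z))$ were a KKT point for some $z\in\bbK^{d_0}$ and $j<m$, it would be fixed by $\scrJ$, since $k=1$. It would then equal $\scrJ^m(\psi(z))\in\psi(\bbK^{d_0})$, a contradiction. So (S2) holds, and item (a) is proved. Item (b) follows from Lemma~\ref{lm:pad}.
\end{proof}

We record two consequences.

\begin{corollary}\label{cor:chaos}
Fix $\bbF$, a partition $\tau_k$, $N\ge2$, and an integer $L\ge2$. For all sufficiently large $n_1$ and $n_2$, each of the following occurs for a nonempty open set of data.
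\begin{enumerate}[{\rm (a)}]
\item $\scrJ$ has at least $L$ distinct attracting cycles of non-KKT points, each of period at least $L$.
\item There is a nonempty open set of initial guesses whose orbits stay away from the KKT points and satisfy $\limsup_{j\to\infty}j^{-1}\log\|\DD(\scrJ^j)\|>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For item (a), choose $g$ on $[-1,1]$ with $L$ cycles whose periods are distinct primes at least $L$. Make $g$ constant on each of a family of disjoint closed intervals centered at the points of these cycles. Apply Theorem~\ref{thm:main} with $r=1$ and with $\delta<1$ below the radii of the intervals. The product of each interval with $\bbK^{d_0-1}$ is then contracted by $\Phi$ into the interior of the next such product. So $\scrJ^m$ has attracting cycles of the same prime periods. A point of period $\pi$ under $\scrJ^m$ has a period divisible by $\pi$ under $\scrJ$. Points on one cycle of $\scrJ$ have the same period under $\scrJ^m$, so the $L$ cycles of $\scrJ$ are distinct.

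For item (b), take $d=2$. Let $g$ be given in polar coordinates by $(\theta,\varrho)\mapsto(2\theta,\frac12)$ near the annulus $\frac14\le\varrho\le\frac34$, and extend it by a smooth cutoff. Take $r=1$ and $\delta$ small, a choice that does not depend on $d_0$. Then $\Phi$ maps the product of the annulus and $\bbK^{d_0-2}$ into itself. In the coordinates $(\theta,\varrho,z')$, the matrix $\DD\Phi$ is within $1/2$ of $\diag(2,0,\dots,0)$ in the maximum norm. So if the $\theta$-component of a tangent vector is largest in modulus, the same holds for its image, and that component grows by a factor of at least $3/2$. The limit superior is therefore at least $m^{-1}\log(3/2)$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}
Near a KKT point with positive definite multipliers, Jacobi-type and Gauss-Seidel-type updating are linearly stable together, and their asymptotic rates differ by a factor of at most two. This is consistent with the good performance of both schemes reported in \cite{lwy}. Globally they are very different. For two or more matrices of large enough dimensions, Jacobi-type updating can imitate any smooth map of a cube into its interior, on open sets of data and initial guesses, without approaching a KKT point. A global convergence theorem for it must therefore restrict the data or the initial guess, or modify the iteration. Genericity assumptions alone do not suffice.

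Our results concern exact arithmetic and the scheme \eqref{eq:Jac}, without the LOCG acceleration of \cite{lwy}. The matrices constructed for Theorem~\ref{thm:main} are large and strongly graded, and the open sets may be very small. We make no claim about the probability of failure on random test problems. We also leave open whether failure on an open set of data is possible for a single matrix with several blocks, and whether the dimension $k+4$ in Theorem~\ref{thm:cycle} can be lowered.

\end{document}
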